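\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sy}{\mathbb{S}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Rank}{Rank}

\title{Small-time feasibility and output controllability for time-invariant linear stochastic systems with terminal state constraints}
\author{Claude}
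\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear stochastic control system with constant coefficients, square integrable controls and an almost sure terminal constraint $MX(T)=b$ is studied. No rank assumption is made on the diffusion. Necessary and sufficient conditions are proved for the exact, exact null, approximate and approximate null controllability of the output $MX(T)$ to hold at every horizon $T>0$. The conditions are semialgebraic in the coefficients, and they are decidable for rational data. For $b=0$ and all small $T$, the feasible initial states are determined, together with a feedback whose cost is polynomial in $1/T$. The main step is an averaging theorem, which replaces the second moments of an arbitrary feasible trajectory by a generalized power series. Examples show that, in contrast with the case of the full state, exact null controllability admits no rank test, differs from approximate controllability, and may require a positive minimal time.
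\end{abstract}

\section{Introduction}\label{sec1}

Let $W=(W_1,\dots,W_d)$ be a standard Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, and let $\mathbb F=\{\mathcal F_t\}_{t\ge0}$ be its augmented natural filtration. For $T>0$, consider the control system
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\displaystyle dX(t)=\big(AX(t)+Bu(t)\big)dt+\sum_{j=1}^d\big(C_jX(t)+D_ju(t)\big)dW_j(t),\quad t\in[0,T],\\
X(0)=x,
\end{array}\right.
\end{equation}
whose solution is denoted by $X^{x,u}$, together with the terminal state constraint
\begin{equation}\label{con}
MX^{x,u}(T)=b,\quad a.s.
\end{equation}
The matrices $A,C_j\in\R^{n\times n}$, $B,D_j\in\R^{n\times m}$ and $M\in\R^{\ell\times n}$ are constant, and $\Rank M=\ell$. The control $u$ belongs to $L^2_{\mathbb F}(0,T;\R^m)$, the space of square integrable progressively measurable processes. The target $b$ belongs to $L^2_{\mathcal F_T}(\Omega;\R^\ell)$.

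A stochastic linear quadratic (LQ) problem with a uniformly convex cost and the constraint \eqref{con} has an optimal control exactly when it is feasible. Its solvability is therefore a question about the controllability of the output $MX(T)$. We consider four properties at the horizon $T$.
\begin{itemize}
\item (EC), \emph{exact controllability}: \eqref{con} can be satisfied for every $x$ and every $b$.
\item (ENC), \emph{exact null controllability}: \eqref{con} can be satisfied for every $x$ and $b=0$.
\item (AC), \emph{approximate controllability}: $\inf_u\E|MX^{x,u}(T)-b|^2=0$ for every $x$ and every $b$.
\item (ANC), \emph{approximate null controllability}: $\inf_u\E|MX^{x,u}(T)|^2=0$ for every $x$.
\end{itemize}

The case $M=I_n$ is now well understood. Peng \cite{Peng} characterized (EC) by a rank condition; see also \cite[Chapter 6]{LZ}. Buckdahn, Quincampoix and Tessitore \cite{BQT} and Goreac \cite{Goreac} characterized the approximate properties by invariant subspaces. Recently, L\"u and Wang \cite{LW} completed the classification. They proved that (ENC), (AC) and (ANC) are equivalent to a single rank condition, independent of $T$, and that (EC) requires in addition the surjectivity of the diffusion control matrix. They also constructed a null controlling feedback with polynomial cost.

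Much less is known for a general $M$. Wang and Yu \cite{WY} related partial exact controllability to forward-backward equations, observability inequalities and a random Gramian, and gave sufficient rank conditions. Zhang and Zhang \cite{ZZ} took (EC), their condition (A4), as the basis of a duality theory and of an augmented Lagrangian method for the constrained LQ problem. They characterized it by an observability inequality and gave a sufficient Kalman-type condition. Constrained LQ problems were also solved by Bi, Sun and Xiong \cite{BSX} for a fixed terminal state, and by Ackermann, Kruse, Petrov and Popier \cite{AKPP} for a random terminal subspace and dynamics without diffusion. Note that (EC) fails whenever the control does not act fully on the diffusion of the output. In that situation, we know of no general criterion for feasibility, even for $b=0$.

The results for $M=I_n$ do not carry over. In Example \ref{ex1}, a system with three states and a parameter $\alpha$ has (AC) for all $\alpha$, but has (ENC) only for $\alpha^2<1/2$. Thus no rank condition describes (ENC). In Example \ref{ex2}, (ENC) holds only for $T>1$. The underlying difficulty is that the feasible initial states form a subspace which moves with the time to go, and this motion may be singular at the terminal time. The counterpart of the Kalman criterion is then a characterization of controllability \emph{at every horizon}, that is, in arbitrarily small time. We obtain such a characterization for all four properties.

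Our criterion uses a linear matrix inequality in the time to go $\tau$. Put $J=(I_n,0)\in\R^{n\times(n+m)}$, $\hat A=(A,B)$ and $\hat C_j=(C_j,D_j)$. For a symmetric matrix function $F(\tau)$ of size $n+m$, let $S=JFJ^\top$ and
\begin{equation}\label{Zc}
\mathcal Z(F)=-\frac{dS}{d\tau}-\hat AFJ^\top-JF\hat A^\top-\sum_{j=1}^d\hat C_jF\hat C_j^\top,
\qquad c(F)=\tr F+\frac{\tr(MSM^\top)}{\tau^2}.
\end{equation}
Let $\nu$ be the largest rank of $S$ among the formal series $F=\sum_aF_a\tau^a$, with a well ordered set of real exponents, such that $F\ge0$, $\mathcal Z(F)\ge0$ and all exponents in $c(F)$ exceed $-1$. Let $\nu^*$ be the corresponding integer for the adjoint system. Our results are the following.

\begin{enumerate}[(i)]
\item For $b=0$ and all small $T$, the feasible initial states form a subspace of dimension $\nu$. One deterministic linear feedback gain serves all of them, at a cost polynomial in $1/T$ (Theorem \ref{th-feas}).
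\item (ENC) holds at every horizon if and only if $\nu=n$. Each of (AC) and (ANC) holds at every horizon if and only if $\nu^*=0$. (EC) holds at every horizon if and only if $\nu=n$ and $u\mapsto(MD_1u,\dots,MD_du)$ is onto (Theorem \ref{th-class}).
\item In fixed dimensions, each of these conditions is a finite Boolean combination of polynomial inequalities in the coefficients. For rational coefficients, an algorithm decides them (Theorem \ref{th-alg}).
\end{enumerate}
We do not characterize controllability at one prescribed large horizon. The polynomials and the algorithm in (iii) come from quantifier elimination, and we claim no bound on their complexity.

Second moment inequalities are a standard tool in stochastic LQ theory; see, e.g., \cite{RZ}. L\"u and Wang \cite{LW} combine a stationary inequality of this kind with the Tarski--Seidenberg theorem, and the use of quantifier elimination over a field of series for an asymptotic optimization problem goes back to Bewley and Kohlberg \cite{BK}. Our inequality is a differential one, and we use instead the theory of transseries of Aschenbrenner, van den Dries and van der Hoeven \cite{ADH,AD}. That theory concerns non-oscillating functions, whereas the second moments of a control are merely integrable. The new ingredient is Theorem \ref{th-av}, which passes from the latter to the former. Part of its proof adapts the facial reduction of Borwein and Wolkowicz \cite{BW}.

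Section \ref{sec2} collects the notation and the results that we quote. Section \ref{sec3} proves the averaging theorem. Section \ref{sec4} determines the feasible initial states for small horizons. Section \ref{sec5} contains the controllability criteria and the examples.

\section{Preliminaries}\label{sec2}

We write $\Sy^p$ for the real symmetric matrices of size $p$ and $Q^+$ for the Moore--Penrose inverse of $Q$. For matrices, $|\cdot|$ is the operator norm. If $Q$ is symmetric and $V$ is a subspace, $Q|_V$ is the restriction of the quadratic form $Q$ to $V$.

Let $\K$ be the field of Hahn series $f=\sum_{a\in\R}f_a\tau^a$, where $f_a\in\R$ and $\{a\mid f_a\ne0\}$ is well ordered. The least exponent is denoted by $\ord f$, with $\ord0=\infty$. A series is positive if its leading coefficient is positive, and series are differentiated term by term. With $y=1/\tau$, the field $\K$ is an ordered differential subfield of the field $\TT$ of logarithmic-exponential transseries in $y$; see \cite[Appendix A]{ADH}. We need only the following known facts.

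\begin{lemma}\label{known}
\begin{enumerate}[(i)]
\item \textup{(\cite{AD})} There is an injective $\R$-algebra homomorphism from $\TT$ into the germs at $+\infty$ of real analytic functions, which commutes with differentiation and sends positive elements to eventually positive germs.
\item \textup{(\cite[Chapter 15 and Section 16.6]{ADH})} The first-order theory of the ordered differential field $\TT$ is decidable. Every subset of $\R^k$ definable in $\TT$ is semialgebraic.
\item \textup{(\cite[Chapter 5]{vR})} Let $U$ be a finite dimensional vector space over $\K$. Let $\omega:U\to\R\cup\{\infty\}$ be infinite only at $0$ and satisfy $\omega(fv)=\ord f+\omega(v)$ and $\omega(v+w)\ge\min\{\omega(v),\omega(w)\}$. Then $U$ has a basis $(e_i)$ such that $\omega(\sum_if_ie_i)=\min_i\ord f_i$ for all $f_i\in\K$.
\end{enumerate}
\end{lemma}

Assertion (iii) is the existence of orthogonal bases over a spherically complete field, such as $\K$. The basis can be normalized because all real exponents are available.

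We fix a homomorphism as in (i). The image of $y$ has derivative $1$, so after a translation it is the identity germ. We may thus regard $\TT$ as a field of germs at $\tau=0^+$. The image of the series $\tau^a$ solves $\tau f'=af$, so it is $c_a\tau^a$, with $c_a>0$, $c_{a+a'}=c_ac_{a'}$ and $c_1=1$. Composing on $\K$ with the automorphism $\sum f_a\tau^a\mapsto\sum c_a^{-1}f_a\tau^a$, we may take $c_a=1$. A nonzero element of $\K$ is then asymptotic to its leading term. An identity, a matrix inequality or a rank statement over $\K$ or $\TT$ holds if and only if it holds pointwise for all small $\tau$.

\begin{lemma}\label{schur}
Let $P,Q\in\Sy^p$ and $\mu\ge1$. Suppose that the nonzero eigenvalues of $P$ are at least $4\mu^3$, that $|Q|\le\mu$, and that $Q|_{\ker P}\ge\mu^{-1}I$. Then $P+Q\ge(2\mu)^{-1}I$.
\end{lemma}
\begin{proof}
Write $v=v_0+v_1$ with $v_0\in\ker P$ and $v_1\perp\ker P$. Then
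\[
v^\top(P+Q)v\ge(4\mu^3-\mu)|v_1|^2-2\mu|v_0||v_1|+\mu^{-1}|v_0|^2,
\]
and $2\mu|v_0||v_1|\le2\mu^3|v_1|^2+(2\mu)^{-1}|v_0|^2$.
\end{proof}

In order to treat the system and its adjoint together, we allow an additional constant matrix $H$ with $n+m$ columns. For the original problem $H=0$. The rank of $M$ plays no role before Section \ref{sec5}. A \emph{null trajectory} on $[0,T]$ is a process $\xi=(X^{x,u},u)$, with $u\in L^2_{\mathbb F}(0,T;\R^m)$, such that
\[
H\xi=0\quad a.e.,\ a.s.,\qquad MX^{x,u}(T)=0\quad a.s.
\]
The initial states of the null trajectories on $[0,T]$ form a subspace $N(T)$ of $\R^n$.

\begin{definition}\label{def-rel}
A \emph{relaxed solution} is a locally integrable function $F:(0,\tau_0]\to\Sy^{n+m}$, for some $\tau_0>0$, such that $S=JFJ^\top$ is locally absolutely continuous and
\begin{equation}\label{lmi}
F\ge0,\qquad\mathcal Z(F)\ge0,\qquad HF=0\quad a.e.,\qquad\int_0^{\tau_0}c(F)\,d\tau<\infty.
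\end{equation}
A \emph{series solution} is a relaxed solution with entries in $\K$. The \emph{index} $\nu$ is the largest rank of $S$ among the series solutions.
\end{definition}

For $F$ with entries in $\K$, the last condition in \eqref{lmi} means $\ord c(F)>-1$. Hence $\nu$ is defined by formal conditions on series and does not depend on their realization as germs.

\section{An averaging theorem}\label{sec3}

In this section we show that every relaxed solution gives rise to a series solution. We use the variable $s=-\log\tau$ and put $\partial=d/ds=-\tau\,d/d\tau$. Relations between functions are meant for almost all large $s$. For a locally integrable scalar or matrix function $f$, let
\[
\ord f=\sup\Big\{a\in\R\ \Big|\ \int^\infty e^{as}|f(s)|\,ds<\infty\Big\}.
\]
On $\K$ this agrees with the earlier definition. For nonzero $g\in\K$ we have $\ord(gf)=\ord g+\ord f$ and $\ord\partial g\ge\ord g$. We call $f$ \emph{moderate} if $\ord f>-\infty$ and \emph{flat} if $\ord f=\infty$.

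The proof is inductive and needs a slightly larger class of equations.

\begin{definition}
A \emph{model} of size $(p,q)$ consists of a matrix $\pi\in\K^{q\times p}$ and a $\K$-linear subspace $\mathcal E$ of $\Sy^p(\K)\times\Sy^q(\K)$. A \emph{solution} is a pair $(F,Z)$ of locally integrable symmetric matrix functions such that $S=\pi F\pi^\top$ is locally absolutely continuous and
\begin{equation}\label{model}
(F,Z-\partial S)(s)\in\mathcal E(s).
\end{equation}
Here $\mathcal E(s)$ is the real span of the values at $s$ of a basis of $\mathcal E$. The solution is \emph{positive} if $F\ge0$ and $Z\ge0$, and it is a \emph{series solution} if its entries belong to $\K$. A positive solution is \emph{nondegenerate} if $Fv=0$ and $(Z+S)w=0$, with $v\in\K^p$ and $w\in\K^q$, force $v=0$ and $w=0$.
\end{definition}

The matrix $S$ always carries the same decorations as the corresponding $F$. Series solutions correspond bijectively to the elements $(F,Y)$ of $\mathcal E$, through $Z=Y+\partial S$. We use three operations.

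\emph{Multiplication.} If $(F,Z)$ is a solution and $\chi$ is a smooth scalar function, then
\begin{equation}\label{mult}
\big(\chi F,\ \chi Z+(\partial\chi)S\big)
\end{equation}
is again a solution.

\emph{Compression.} Let $g,h,\tilde\pi$ be matrices over $\K$ with $\pi^\top h=g\tilde\pi^\top$. Let $\tilde{\mathcal E}$ be the image of $\mathcal E$ under the $\K$-linear map
\[
(F,Y)\longmapsto\big(g^\top Fg,\ h^\top Yh-(\partial h)^\top Sh-h^\top S\,\partial h\big).
\]
If $(F,Z)$ solves $(\pi,\mathcal E)$, then $(g^\top Fg,h^\top Zh)$ solves $(\tilde\pi,\tilde{\mathcal E})$, with $h^\top Sh$ in place of $S$. Conversely, a $\K$-linear right inverse $\tilde{\mathcal E}\to\mathcal E$ lifts every series solution of the compressed model to a series solution of the original one. The lift need not be positive. When $g$ and $h$ are invertible, we call this operation a \emph{change of frame}.

\emph{Restriction.} Let $\mathcal V\subset\K^p$ and $\mathcal U\subset\K^q$ be subspaces with $\pi^\top\mathcal U\subset\mathcal V$. Make a change of frame in which the last columns of $g$ and $h$ are bases of $\mathcal V$ and $\mathcal U$. The lower left block of $\pi$ then vanishes. Let $\pi_1$ be its upper left block and put
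\[
\mathcal E_1=\{(\Phi,\Psi)\mid(\Phi\oplus0,\Psi\oplus0)\in\mathcal E\}.
\]
A pair $(F_1,Z_1)$ solves $(\pi_1,\mathcal E_1)$ if and only if $(F_1\oplus0,Z_1\oplus0)$ solves $(\pi,\mathcal E)$.

We begin with a statement about constant matrices.

\begin{lemma}\label{finite}
Let $\mathcal L$ be a real subspace of $\Sy^p\times\Sy^q$, and let $\pi\in\R^{q\times p}$, $\gamma\in\R^{p\times r}$. Suppose that there are $(\Phi^z,\Psi^z)\in\mathcal L$, $0<z<1$, with
\begin{equation}\label{hyp}
\Phi^z\ge I,\qquad\Psi^z+z\pi\Phi^z\pi^\top\ge I,\qquad\sup_z|\gamma^\top\Phi^z\gamma|<\infty.
\end{equation}
Then for every $\varepsilon>0$ there is a finite sum $(\Phi,\Psi)=\sum_ie^{\eta_is}(\Phi_i,\Psi_i)$, with $(\Phi_i,\Psi_i)\in\mathcal L$ and $|\eta_i|<\varepsilon$, such that
\begin{equation}\label{concl}
\Phi\ge e^{-\varepsilon s}I,\qquad\Psi+\pi(\partial\Phi)\pi^\top\ge e^{-\varepsilon s}I,\qquad\ord(\gamma^\top\Phi\gamma)>0.
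\end{equation}
\end{lemma}
\begin{proof}
Let $V\subset\R^p$ and $U\subset\R^q$ be subspaces with $\pi^\top U\subset V$. We prove the assertion with the first inequality in \eqref{concl} required only on $V$ and the second only on $U$, by induction on $\dim V+\dim U$. Define
\[
\rho(\Phi,\Psi)=(\Phi|_V,\ \Psi|_U,\ \gamma^\top\Phi\gamma).
\]
The subspace $\rho(\mathcal L)$ is closed, and $(\pi\Phi\pi^\top)|_U$ is a linear function of $\Phi|_V$.

Suppose first that $\rho(\Phi^z,\Psi^z)$ converges along a sequence $z\to0$. This is always so if $V=0$ and $U=0$. The limit is $\rho(\Phi_1,\Psi_1)$ for some $(\Phi_1,\Psi_1)\in\mathcal L$, and \eqref{hyp} gives $\Phi_1|_V\ge I$ and $\Psi_1|_U\ge I$. Then $e^{-\eta s}(\Phi_1,\Psi_1)$ has the required properties for small $\eta>0$.

Otherwise the norm of $\rho(\Phi^z,\Psi^z)$ tends to infinity. Dividing by it and passing to a subsequence, we find $(\Phi_1,\Psi_1)\in\mathcal L$ such that
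\[
\Phi_1|_V\ge0,\qquad\Psi_1|_U\ge0,\qquad(\Phi_1|_V,\Psi_1|_U)\ne0,\qquad\gamma^\top\Phi_1\gamma=0.
\]
Let $V_1\subset V$ and $U_1\subset U$ be the kernels of $\Phi_1|_V$ and $(\Psi_1+\frac\varepsilon2\pi\Phi_1\pi^\top)|_U$. Then $\pi^\top U_1\subset V_1$, and the total dimension has decreased. Let $(\Phi',\Psi')$ be the sum given by the induction hypothesis for $V_1$, $U_1$ and $\varepsilon/8$. By Lemma \ref{schur}, applied on $V$ and on $U$ with $\mu=e^{\varepsilon s/8}$, the sum $e^{\varepsilon s/2}(\Phi_1,\Psi_1)+(\Phi',\Psi')$ has the required properties.
\end{proof}

For the next three results, $(F,Z)$ is a positive moderate solution of a model of size $(p,q)$, and $\gamma\in\K^{p\times r}$ satisfies
\begin{equation}\label{cost}
\int^\infty\tr(\gamma^\top F\gamma)\,ds<\infty.
\end{equation}
In a change of frame, $\gamma$ is replaced by $g^{-1}\gamma$. The \emph{flat directions} of the solution are the subspaces
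\[
\mathcal V=\{v\in\K^p\mid v^\top Fv\text{ is flat}\},\qquad
\mathcal U=\{w\in\K^q\mid w^\top(Z+S)w\text{ is flat}\}.
\]
Since $Z\ge0$, we have $\pi^\top\mathcal U\subset\mathcal V$. We first construct a series solution which is positive in all the other directions.

\begin{lemma}\label{onestep}
There is $\theta>0$ with the following property. For every $k\ge0$ such that $Z\ge2kS$, there is a series solution $(\bar F,\bar Z)$ for which
\begin{enumerate}[(i)]
\item $\ker\bar F=\mathcal V$ and $\ker(\bar Z-k\bar S)=\mathcal U$;
\item the nonzero eigenvalues of $\bar F$ and of $\bar Z-k\bar S$ lie in $[e^{-\theta s},e^{\theta s}]$;
\item $\ord(\gamma^\top\bar F\gamma)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: choice of frames.} Since $F$ is positive semidefinite and moderate, $\omega(v)=\frac12\ord(v^\top Fv)$ satisfies the hypotheses of Lemma \ref{known}(iii) on $\K^p/\mathcal V$. Let the columns of $g$ be representatives of the resulting basis, followed by a basis of $\mathcal V$. Construct $h$ in the same way from $Z+S$ and $\mathcal U$. Make this change of frame, and let $(\pi_1,\mathcal E_1)$ be the restricted model. Denote the upper left blocks of $F,Z,S$ by $F_1,Z_1,S_1$, and the upper block of $\gamma$ by $\gamma_1$.

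By the Cauchy--Schwarz inequality, all other blocks of $F,Z,S$ are flat. In particular, $S_1$ differs from $\pi_1F_1\pi_1^\top$ by a flat function. By the choice of bases,
\begin{equation}\label{ord0}
\ord(v^\top F_1v)=0,\qquad\ord\big(w^\top(Z_1+S_1)w\big)=0\qquad\text{for all real }v\ne0,\ w\ne0.
\end{equation}
Thus $F_1,Z_1,S_1$ have order at least $0$. For each coordinate vector $e_i$ in the first block of $\K^q$, we have $\omega(\pi^\top e_i)=\frac12\ord S_{ii}\ge0$. Hence $\ord\pi_1\ge0$, again by the choice of bases. In the same way, \eqref{cost} gives $\ord\gamma_1\ge0$.

Let $\Pi$ be the orthogonal projection with kernel $\mathcal E_1$, for the trace inner product. Its entries are bounded elements of $\K$. Let $\pi_0,\gamma_0,\Pi_0$ be the real constant terms of $\pi_1,\gamma_1,\Pi$. Since the exponents are well ordered, there is $\beta>0$ such that
\begin{equation}\label{beta}
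\ord(\pi_1-\pi_0),\quad\ord(\gamma_1-\gamma_0),\quad\ord(\Pi-\Pi_0)\quad\ge\ \beta.
\end{equation}
It follows that
\begin{equation}\label{close}
\ord(S_1-\pi_0F_1\pi_0^\top)\ge\beta,\qquad\int^\infty|\gamma_0^\top F_1\gamma_0|\,ds<\infty.
\end{equation}
None of these choices depends on $k$.

\emph{Step 2: the limiting equation.} We claim that
\begin{equation}\label{limit}
\Pi_0(F_1,Z_1-\partial S_1)=r_0+\partial r_1,\qquad\ord r_0\ge\beta,\quad\ord r_1\ge\beta,
\end{equation}
with $r_1$ locally absolutely continuous. Let $\Lambda$ be a $\K$-linear map with kernel $\mathcal E$. The map $(\Phi,\Psi)\mapsto\Lambda(\Phi\oplus0,\Psi\oplus0)$ has the same kernel as $\Pi$. Hence $\Pi(\Phi,\Psi)=\Xi\Lambda(\Phi\oplus0,\Psi\oplus0)$ for some $\K$-linear map $\Xi$. Put $F^\flat=F-F_1\oplus0$, and define $Z^\flat,S^\flat$ likewise. Equation \eqref{model} gives
\[
\Pi_0(F_1,Z_1-\partial S_1)=(\Pi_0-\Pi)(F_1,Z_1-\partial S_1)-\Xi\Lambda(F^\flat,Z^\flat-\partial S^\flat).
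\]
The claim follows from \eqref{beta}, the flatness of $F^\flat,Z^\flat,S^\flat$, and the rule $a\,\partial f=\partial(af)-(\partial a)f$.

\emph{Step 3: averaging.} Fix $k$ with $Z\ge2kS$, and fix $s_0$ beyond which all the relations above hold. Let $\eta=\beta/2$. For $R>s_0$ and $0<z<1$, put
\[
\chi(s)=e^{\eta s}\quad(s\le R),\qquad\chi(s)=e^{\eta R-z(s-R)}\quad(s\ge R),
\]
\[
\hat\Phi^z=\int_{s_0}^\infty\chi F_1\,ds,\qquad
\hat\Psi^z=\int_{s_0}^\infty\big(\chi(Z_1-kS_1)+(\partial\chi)S_1\big)ds.
\]
The integrals converge by \eqref{ord0}. Below, $O(1)$ is uniform in $R$ and $z$. Since $\chi+|\partial\chi|\le(2+\eta)e^{\eta s}$ and $\eta<\beta$, \eqref{close} yields
\[
\int_{s_0}^\infty\chi S_1\,ds=\pi_0\hat\Phi^z\pi_0^\top+O(1).
\]
Multiply \eqref{limit} by $\chi$ and integrate by parts. The boundary terms at infinity vanish along a sequence, because $\chi(|S_1|+|r_1|)$ is integrable. We obtain $\Pi_0(\hat\Phi^z,\hat\Psi^z+k\pi_0\hat\Phi^z\pi_0^\top)=O(1)$. Therefore there is $(\Phi^z,\Psi^z)=(\hat\Phi^z,\hat\Psi^z)+O(1)$ in the real subspace
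\[
\mathcal L=\{(\Phi,\Psi)\mid\Pi_0(\Phi,\Psi+k\pi_0\Phi\pi_0^\top)=0\}.
\]
As $Z_1-kS_1\ge\frac12Z_1$ and $\partial\chi+z\chi\ge0$, we have
\begin{align*}
\Phi^z&\ge\int_{s_0}^Re^{\eta s}F_1\,ds-O(1)I,\\
\Psi^z+z\pi_0\Phi^z\pi_0^\top&\ge\int_{s_0}^Re^{\eta s}\Big(\frac12Z_1+\eta S_1\Big)ds-O(1)I.
\end{align*}
By \eqref{ord0}, the two integrals increase to infinity on every nonzero real vector as $R\to\infty$. By compactness of the unit sphere, so do their smallest eigenvalues. Fix $R$ so large that both right-hand sides are at least $I$. For this $R$ we have $\chi\le e^{\eta R}$, so $\gamma_0^\top\Phi^z\gamma_0$ is bounded in $z$ by \eqref{close}. Thus \eqref{hyp} holds for $\mathcal L,\pi_0,\gamma_0$.

\emph{Step 4: return to the model.} Let $(\Phi,\Psi)$ be given by Lemma \ref{finite} with $\varepsilon=\beta/3$. Put
\[
(\bar F_1,\bar Y_1)=(I-\Pi)(\Phi,\Psi+k\pi_0\Phi\pi_0^\top)\in\mathcal E_1,\qquad\bar Z_1=\bar Y_1+\partial\bar S_1,
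\]
where $\bar S_1=\pi_1\bar F_1\pi_1^\top$. The pair to which $I-\Pi$ is applied is annihilated by $\Pi_0$ and has order at least $-\varepsilon$. Hence, by \eqref{beta}, the matrices
\[
\bar F_1-\Phi,\qquad\bar Z_1-k\bar S_1-\big(\Psi+\pi_0(\partial\Phi)\pi_0^\top\big),\qquad\gamma_1^\top\bar F_1\gamma_1-\gamma_0^\top\Phi\gamma_0
\]
have entries in $\K$ of order at least $2\varepsilon$. By \eqref{concl}, the eigenvalues of $\bar F_1$ and $\bar Z_1-k\bar S_1$ lie in $[e^{-\beta s},e^{\beta s}]$, and $\ord(\gamma_1^\top\bar F_1\gamma_1)>0$. It remains to extend this solution by zero and undo the change of frame. Since $\beta,g,h$ do not depend on $k$, neither does $\theta$.
\end{proof}

The flat directions are recovered by amplifying them.

\begin{lemma}\label{amplify}
Suppose that $p+q>0$ and that $(F,Z)$ is flat and nondegenerate. Then the model has a positive, moderate, nondegenerate solution $(\tilde F,\tilde Z)$ which satisfies \eqref{cost} and is not flat. Moreover, for each $k\ge0$, $\tilde Z\ge2k\tilde S$ for large $s$.
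\end{lemma}
\begin{proof}
For $j\ge1$ and a fixed large $s_0$, put
\[
f_j=e^{js}\big(\tr F+\tr Z+j\tr S+\tr(\gamma^\top F\gamma)\big),\qquad
m_j=\int_{s_0}^\infty f_j\,ds,\qquad m_j'=\int_{s_0}^\infty e^sf_j\,ds.
\]
These integrals are finite by flatness. By nondegeneracy, $\tr F+\tr Z$ does not vanish near infinity. So for each $R$ there is $c_R>0$ with $m_j\ge c_Re^{j(R+1)}$, whereas $\int_{s_0}^Rf_j\,ds=O(je^{jR})$. It follows that $m_j'/m_j\to\infty$. Choose $\varepsilon_j>0$ with $\sum\varepsilon_j<\infty$ and $\sum\varepsilon_jm_j'/m_j=\infty$, and let
\[
\chi(s)=\sum_{j\ge1}\frac{\varepsilon_j}{m_j}e^{js}.
\]
This is an entire function of $e^s$ with infinitely many positive coefficients and no negative ones, so $\partial\chi/\chi\to\infty$. Define $(\tilde F,\tilde Z)$ by \eqref{mult}. It is positive and nondegenerate, and $\tilde Z\ge(\partial\chi/\chi)\tilde S$. The function
\[
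\tr\tilde F+\tr\tilde Z+\tr(\gamma^\top\tilde F\gamma)=\sum_j\varepsilon_jf_j/m_j
\]
is integrable, while its product with $e^s$ is not. This gives the remaining assertions.
\end{proof}

\begin{proposition}\label{prop}
Suppose that $(F,Z)$ is nondegenerate. Let $\mathcal I=[0,\infty)$ if it is flat, and $\mathcal I=\{0\}$ otherwise. Then there is $\theta>0$ such that, for every $k\in\mathcal I$, some series solution satisfies
\[
e^{-\theta s}I\le\bar F\le e^{\theta s}I,\qquad e^{-\theta s}I\le\bar Z-k\bar S\le e^{\theta s}I,\qquad\ord(\gamma^\top\bar F\gamma)>0.
\]
\end{proposition}
\begin{proof}
We use induction on $p+q$, the case $p+q=0$ being empty. If the solution is flat, replace it by the one in Lemma \ref{amplify}, keeping $\mathcal I$ unchanged. We may thus assume that it is not flat and that $Z\ge2kS$ for each $k\in\mathcal I$. Fix $k\in\mathcal I$. Let $(F',Z')$ and $\theta_1$ be the series solution and the constant of Lemma \ref{onestep}.

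Compress $(F,Z)$ by matrices $g,h$ whose columns are bases of the flat directions $\mathcal V,\mathcal U$. The compressed solution is positive, flat and nondegenerate. Its model is smaller, since $(F,Z)$ is not flat. Apply the induction hypothesis to it, with $\gamma=0$, and lift the resulting series solutions by a fixed right inverse. We obtain $\theta_2>0$ and, for every $l\ge0$, a series solution $(F_l,Z_l)$ of the original model such that
\[
|F_l|,\ |Z_l-lS_l|\le e^{\theta_2s},\qquad F_l|_{\mathcal V(s)}\ge e^{-\theta_2s}I,\qquad(Z_l-lS_l)|_{\mathcal U(s)}\ge e^{-\theta_2s}I.
\]
The constant $\theta_2$ is independent of $l$. Indeed, a fixed $\K$-linear map lowers orders by a bounded amount, while $\partial$ and real factors do not lower them.

Choose $a>\theta_1+3\theta_2$ with $a-\theta_2+2\ord\gamma>0$, and only then put $l=k+a$. By \eqref{mult},
\[
(\bar F,\bar Z)=(F',Z')+e^{-as}(F_l,Z_l-aS_l)
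\]
is a series solution. It satisfies
\[
e^{as}\bar F=e^{as}F'+F_l,\qquad e^{as}(\bar Z-k\bar S)=e^{as}(Z'-kS')+(Z_l-lS_l).
\]
Lemma \ref{schur}, with $\mu=e^{\theta_2s}$, bounds both matrices below by $\frac12e^{-\theta_2s}I$. The upper bounds are immediate, and $\ord(\gamma^\top\bar F\gamma)>0$ by the choice of $a$. As $\theta_1,\theta_2,a$ do not depend on $k$, the induction is complete.
\end{proof}

We can now return to the control system.

\begin{theorem}\label{th-av}
For every relaxed solution $F$ there is a series solution $\bar F$ of \eqref{lmi} such that
\[
\ker\bar F=\{v\in\K^{n+m}\mid F(\tau)v(\tau)=0\text{ for almost all small }\tau\}.
\]
\end{theorem}
\begin{proof}
Put $Z=\tau\mathcal Z(F)$. By \eqref{Zc},
\[
Z-\partial S=-\tau\Big(\hat AFJ^\top+JF\hat A^\top+\sum_j\hat C_jF\hat C_j^\top\Big).
\]
Thus $(F,Z)$ is a positive solution of the model in which $\pi=J$ and $\mathcal E$ is the graph of the right-hand side. With $\gamma=(\tau^{1/2}I_{n+m},\ \tau^{-1/2}J^\top M^\top)$ we have $\tr(\gamma^\top F\gamma)=\tau c(F)$, so \eqref{cost} holds. In particular $e^{-s}F$ is integrable in $s$. Integration by parts gives
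\[
\int_{s_0}^Re^{-s}\tr Z\,ds=e^{-R}\tr S(R)+O(1),
\]
which is bounded along a sequence $R\to\infty$. Hence $(F,Z)$ is moderate.

Let $\mathcal V_0=\{v\in\K^{n+m}\mid Fv=0\}$ and $\mathcal U_0=\{w\in\K^n\mid(Z+S)w=0\}$. Then $\pi^\top\mathcal U_0\subset\mathcal V_0$. In the frames used for the restriction by these subspaces, $(F,Z)$ is the extension by zero of a nondegenerate solution of the restricted model. Apply Proposition \ref{prop} to the latter with $k=0$, extend by zero and undo the change of frame. We obtain $\bar F\ge0$ with entries in $\K$ and kernel $\mathcal V_0$, such that $\mathcal Z(\bar F)\ge0$ and $\ord(\tau c(\bar F))>0$. Finally, the columns of $H^\top$ belong to $\mathcal V_0$, so $H\bar F=0$.
\end{proof}

\section{Feasible initial states for small horizons}\label{sec4}

We now relate relaxed solutions to null trajectories, in both directions.

\begin{lemma}\label{moment}
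If $\xi=(X,u)$ is a null trajectory on $[0,T]$, then $F(\tau)=\E[\xi(T-\tau)\xi(T-\tau)^\top]$ is a relaxed solution on $(0,T]$.
\end{lemma}
\begin{proof}
The function $F$ is integrable, $F\ge0$ and $HF=0$. It\^o's formula gives $\mathcal Z(F)=0$. Since $MX(T)=0$,
\[
MX(t)=-\E\Big[\int_t^TM\hat A\xi(r)\,dr\ \Big|\ \mathcal F_t\Big].
\]
Hardy's inequality then yields $\int_0^T(T-t)^{-2}\E|MX(t)|^2dt\le4\E\int_0^T|M\hat A\xi|^2dt<\infty$.
\end{proof}

\begin{lemma}\label{verify}
Let $F=\begin{pmatrix}S&U^\top\\U&V\end{pmatrix}$ be a relaxed solution with entries in $\TT$, and put $K=US^+$. There is $T_0>0$ with the following property. Let $0\le t_0<T\le t_0+T_0$, and let $\zeta\in L^2_{\mathcal F_{t_0}}(\Omega;\R^n)$ take values in $\Ran S(T-t_0)$. Then the feedback $u(t)=K(T-t)X(t)$, with $X(t_0)=\zeta$, produces a square integrable pair $\xi=(X,u)$ on $[t_0,T]$ such that $H\xi=0$, $MX(T)=0$ and
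\begin{equation}\label{dom}
\E[\xi(t)\xi(t)^\top]\le\kappa F(T-t),\qquad\kappa=\E[\zeta^\top S(T-t_0)^+\zeta].
\end{equation}
\end{lemma}
\begin{proof}
Choose $T_0$ so that, on $(0,T_0]$, $F$ is smooth, $S$ has constant rank and \eqref{lmi} holds. As $F\ge0$, we have $KS=U$ and
\[
\Delta:=V-KSK^\top=(-K,I)F(-K,I)^\top\ge0.
\]
With $K$ evaluated at $T-t$, define
\[
\mathcal G_t(\Sigma)=(A+BK)\Sigma+\Sigma(A+BK)^\top+\sum_j(C_j+D_jK)\Sigma(C_j+D_jK)^\top.
\]
By \eqref{Zc},
\[
\frac d{dt}S(T-t)-\mathcal G_t\big(S(T-t)\big)=\Big(\mathcal Z(F)+\sum_jD_j\Delta D_j^\top\Big)(T-t)\ge0.
\]
The closed-loop equation has a unique solution on $[t_0,T)$. Its second moment $\Sigma=\E XX^\top$ satisfies $\dot\Sigma=\mathcal G_t(\Sigma)$ and $\Sigma(t_0)\le\kappa S(T-t_0)$. The evolution generated by $\mathcal G_t$ preserves positive semidefiniteness, since it propagates second moments. Hence $\Sigma(t)\le\kappa S(T-t)$. Together with $\Delta\ge0$, this gives \eqref{dom}.

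By \eqref{dom} and \eqref{lmi}, $H\xi=0$ and $u$ is square integrable. So $X$ extends to $[t_0,T]$, continuously in mean square. Moreover $\int_{t_0}^T(T-t)^{-2}\E|MX(t)|^2dt<\infty$, which forces $MX(T)=0$.
\end{proof}

\begin{theorem}\label{th-feas}
Let $\bar F$ be a series solution with $\Rank\bar S=\nu$, and let $K\in\K^{m\times n}$ be the associated gain of Lemma \ref{verify}. There are $T_0,\theta,\varepsilon>0$ such that the following hold for $0<T\le T_0$.
\begin{enumerate}[(i)]
\item $N(T)=\Ran\bar S(T)$. In particular, $\dim N(T)=\nu$.
\item For every $x\in N(T)$, the feedback $u(t)=K(T-t)X(t)$ produces a null trajectory from $x$, and
\[
\E|u(t)|^2\le T^{-\theta}(T-t)^{\varepsilon-1}|x|^2,\qquad0\le t<T.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma \ref{verify} gives $\Ran\bar S(T)\subset N(T)$ for small $T$. We prove the reverse inclusion.

The sum of two series solutions is a series solution. By the maximality of $\Rank\bar S$, every $w\in\ker\bar S$ therefore satisfies $J^\top w\in\ker F'$ for every series solution $F'$. By Theorem \ref{th-av}, for every relaxed solution $F$ and every $w\in\ker\bar S$,
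\begin{equation}\label{ann}
S(\tau)w(\tau)=0\qquad\text{for all small }\tau.
\end{equation}
Suppose that there are $T_i\downarrow0$ and $x_i\in N(T_i)\setminus\Ran\bar S(T_i)$. After passing to a subsequence, one vector $w$ of a basis of $\ker\bar S$ satisfies $w(T_i)^\top x_i\ne0$ for all $i$. Let $F_i$ be the relaxed solution on $(0,T_i]$ associated by Lemma \ref{moment} with a null trajectory from $x_i$. Put
\[
F(\tau)=\sum_{i:\,T_i>\tau}\varepsilon_i(T_i-\tau)F_i(\tau),\qquad0<\tau\le T_1.
\]
The sum is locally finite, and $\mathcal Z((T_i-\tau)F_i)=S_i\ge0$. If the numbers $\varepsilon_i>0$ decrease fast enough, $F$ is a relaxed solution. Since $S_i$ is continuous and $S_i(T_i)=x_ix_i^\top$, we have $w^\top Sw>0$ immediately to the left of each $T_i$. This contradicts \eqref{ann} and proves (i).

The matrix $\bar S^+$ has entries in $\K$, and $\ord\tr\bar F>-1$. Thus $|\bar S(\tau)^+|\le\tau^{-\theta}$ and $\tr\bar F(\tau)\le\tau^{\varepsilon-1}$ for suitable $\theta,\varepsilon>0$ and small $\tau$. Assertion (ii) follows from \eqref{dom}.
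\end{proof}

\section{The characterization of output controllability}\label{sec5}

From now on, $\nu$ is the index of \eqref{sys}--\eqref{con} with $H=0$. The adjoint system has the state $\varphi$ and the control $\psi=(\psi_1,\dots,\psi_d)$, and reads
\begin{equation}\label{adj}
\left\{\begin{array}{l}
\displaystyle d\varphi=-\Big(A^\top\varphi+\sum_jC_j^\top\psi_j\Big)dt+\sum_j\psi_j\,dW_j,\\[3mm]
\displaystyle B^\top\varphi+\sum_jD_j^\top\psi_j=0,\qquad(I_n-M^+M)\varphi(T)=0.
\end{array}\right.
\end{equation}
The terminal condition says that $\varphi(T)\in\Ran M^\top$. This system has the form considered in Section \ref{sec2}, with $H=(B^\top,D_1^\top,\dots,D_d^\top)$. We denote its index by $\nu^*$. Let $\mathcal D\in\R^{d\ell\times m}$ be the matrix obtained by stacking $MD_1,\dots,MD_d$.

\begin{theorem}\label{th-class}
For the system \eqref{sys}--\eqref{con} with constant coefficients and $\Rank M=\ell$, the following assertions hold.
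\begin{enumerate}[(i)]
\item \textup{(ENC)} holds for every $T>0$ if and only if $\nu=n$.
\item Each of \textup{(AC)} and \textup{(ANC)} holds for every $T>0$ if and only if $\nu^*=0$.
\item \textup{(EC)} holds for every $T>0$ if and only if $\nu=n$ and $\Rank\mathcal D=d\ell$.
\end{enumerate}
If one of these conditions fails, the corresponding properties fail for all sufficiently small $T$.
\end{theorem}
\begin{proof}
(i) If $\nu<n$, Theorem \ref{th-feas} shows that (ENC) fails for small $T$. If $\nu=n$, use the control $0$ up to the time $\max\{T-T_0,0\}$, and then the feedback of Lemma \ref{verify}.

(ii) Let $(\varphi,\psi)$ solve the differential equation in \eqref{adj} with $\varphi(T)=M^\top\lambda$, where $\lambda\in L^2_{\mathcal F_T}(\Omega;\R^\ell)$. By It\^o's formula,
\begin{equation}\label{dual}
\E\langle\lambda,MX^{x,u}(T)\rangle=\langle\varphi(0),x\rangle+\E\int_0^T\Big\langle B^\top\varphi+\sum_jD_j^\top\psi_j,\ u\Big\rangle dt.
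\end{equation}
Suppose that $\nu^*>0$. By Theorem \ref{th-feas}, for each small $T$ there is a solution of \eqref{adj} with $\varphi(0)\ne0$. For $x=\varphi(0)$, the right-hand side of \eqref{dual} equals $|x|^2$ for every $u$. So (ANC) fails, and hence (AC) fails.

Conversely, suppose that (AC) fails for some $T$. Then some $\lambda\ne0$ is orthogonal to $MX^{0,u}(T)$ for all $u$. By \eqref{dual}, the solution of the backward equation with $\varphi(T)=M^\top\lambda$ satisfies all of \eqref{adj}. Since $M^\top\lambda\ne0$, one coordinate of $\varphi(t)$ is nonzero in mean square for all $t$ near $T$. Lemma \ref{moment} and Theorem \ref{th-av} give a series solution for the adjoint system with $\bar S\ne0$. Thus $\nu^*>0$. As (AC) implies (ANC), this proves (ii).

(iii) Suppose that (EC) holds for some $T$. Then (ENC) holds for this $T$. We show that $\Rank\mathcal D=d\ell$; for $d=1$ this is \cite[Lemma 5.1]{ZZ}. Otherwise there is a unit vector $(q_1,\dots,q_d)$ with $\sum_jq_j^\top MD_j=0$. The random vector
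\[
\lambda_\delta=\delta^{-1/2}\sum_jq_j\big(W_j(T)-W_j(T-\delta)\big)
\]
has norm one. For $X=X^{0,u}$,
\[
\E\langle\lambda_\delta,MX(T)\rangle=\E\Big\langle\lambda_\delta,\int_{T-\delta}^TM(AX+Bu)\,dt\Big\rangle
+\delta^{-1/2}\sum_j\E\int_{T-\delta}^T\langle q_j,MC_jX\rangle\,dt.
\]
The right-hand side is $O(\sqrt\delta)\|u\|$, uniformly in $u$. By the open mapping theorem, this contradicts the surjectivity of $u\mapsto MX^{0,u}(T)$. Together with (i), this shows that (EC) fails for all small $T$ if either condition in (iii) fails.

Now let $\nu=n$ and $\Rank\mathcal D=d\ell$, and let $0<\delta\le\min\{T,T_0\}$. For $\eta\in L^2_{\mathcal F_{T-\delta}}(\Omega;\R^\ell)$ and $z\in L^2_{\mathbb F}(T-\delta,T;\R^{d\ell})$, let $\tilde X$ be the state which starts from $M^+\eta$ at time $T-\delta$ under the control $\mathcal D^+z$. Then
\[
M\tilde X(T)=\eta+\sum_j\int_{T-\delta}^Tz_j\,dW_j+\int_{T-\delta}^TM(A\tilde X+B\mathcal D^+z)\,dt+\sum_j\int_{T-\delta}^TMC_j\tilde X\,dW_j.
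\]
By martingale representation, the first two terms define a unitary map of $(\eta,z)$ onto $L^2_{\mathcal F_T}(\Omega;\R^\ell)$. The last two define an operator of norm $O(\sqrt\delta)$. For small $\delta$ and any $b$, we can therefore choose $(\eta,z)$ with $M\tilde X(T)=b$. Let $u_0$ be the control of Lemma \ref{verify} for $t_0=T-\delta$ and $\zeta=X^{x,0}(T-\delta)-M^+\eta$. The control equal to $0$ before $T-\delta$ and to $\mathcal D^+z+u_0$ afterwards satisfies \eqref{con}. This proves (iii).
\end{proof}

The indices are defined by infinite series. The next result shows that they are nevertheless determined by finitely many polynomial sign tests.

\begin{theorem}\label{th-alg}
\begin{enumerate}[(i)]
\item For fixed $n,m,\ell,d$, the indices $\nu$ and $\nu^*$ are semialgebraic functions of $(A,B,C_j,D_j,M)$. An algorithm computes them from rational data. Consequently, for each of \textup{(EC)}, \textup{(ENC)}, \textup{(AC)} and \textup{(ANC)}, the systems having that property for every $T>0$ form a semialgebraic set, and membership is decidable for rational data.
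\item For a given $x\in\R^n$, either $x\in N(T)$ for all small $T$, or $x\notin N(T)$ for all small $T$. The first alternative is a semialgebraic condition on the coefficients and $x$, and it is decidable for rational data.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider any system of the form in Section \ref{sec2}. For an integer $r$, consider the following statement about $\TT$. There exist $y$ with $y'=1$, an element $f>0$ and a symmetric matrix $F$ such that
\begin{equation}\label{sentence}
F\ge0,\qquad\mathcal Z(F)\ge0,\qquad HF=0,\qquad\frac{df}{d\tau}\ge c(F),\qquad\Rank S\ge r,
\end{equation}
where $\tau=1/y$ and $dg/d\tau$ stands for $-y^2g'$. The matrix conditions can be written with minors. So this is a first-order formula of ordered differential fields, whose free variables are the coefficients of the system.

If $\nu\ge r$, the formula is true: take a series solution and $f=\tau^\varepsilon$ with small $\varepsilon>0$. Conversely, suppose that it is true. By Lemma \ref{known}(i), after a translation of the variable, $F$ and $f$ are germs at $\tau=0^+$ satisfying \eqref{sentence}. Since $f>0$, we have $\int_0^{\tau_0}c(F)\,d\tau\le f(\tau_0)$ for small $\tau_0$. Thus $F$ is a relaxed solution. Lemma \ref{verify} gives $\dim N(T)\ge r$ for small $T$, and Theorem \ref{th-feas} gives $\nu\ge r$. The formula is therefore equivalent to $\nu\ge r$. The same argument applies to \eqref{adj}, whose coefficients are rational functions of the original ones. Assertion (i) follows from Lemma \ref{known}(ii) and Theorem \ref{th-class}.

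For (ii), take $\bar S$ as in Theorem \ref{th-feas}. For $w\in\ker\bar S$, the element $w^\top x$ of $\K$ is either zero or has no zeros near $\tau=0$. This proves the dichotomy, and shows that the first alternative holds exactly when $x\in\Ran\bar S$ over $\K$. It remains to repeat the argument above, replacing the rank condition in \eqref{sentence} by the existence of $v\in\TT^n$ with $Sv=x$.
\end{proof}

\begin{remark}
Theorem \ref{th-alg}(ii) also covers targets $b=P(W(T))$, where $P:\R^d\to\R^\ell$ is a fixed polynomial map. Indeed, the monomials in $W(t)$ of degree at most $\deg P$ solve an uncontrolled linear equation with constant coefficients, and can be appended to the state. Hence, for rational data, one can decide whether the constraint \eqref{con} with such a target is feasible for all small $T$. By the proof of \cite[Lemma 2.1]{ZZ}, feasibility is all that is needed for a uniformly convex LQ cost to have a unique constrained minimizer.
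\end{remark}

We finish with two examples, in which $d=1$ and $\tau=T-t$. The first shows that the word ``semialgebraic'' in Theorem \ref{th-alg} cannot be improved to ``described by rank conditions''.

\begin{example}\label{ex1}
For $\alpha\in\R$, let
\[
dX_1=(X_3+u_1)\,dt,\qquad dX_2=u_2\,dt+u_1\,dW,\qquad dX_3=\alpha u_2\,dW,\qquad MX=(X_1,X_2).
\]
We claim that, for every $T>0$, (AC) holds for all $\alpha$, while (ENC) holds if and only if $\alpha^2<1/2$.

Put $Y_1=X_1+\tau X_3$, $Y_2=X_2$ and $y_i=\E Y_i^2$. Then $Y(T)=MX(T)$ and
\[
dY_1=u_1\,dt+\alpha\tau u_2\,dW,\qquad dY_2=u_2\,dt+u_1\,dW.
\]
Choose $p>0$ with $\alpha^2p(p+1)\le1$, and use the feedback $u_1=-(p+1)Y_1/\tau$, $u_2=-pY_2/\tau$. Then
\[
\dot y_1=-\frac{2(p+1)}\tau y_1+\alpha^2p^2y_2,\qquad\dot y_2=\frac{(p+1)^2}{\tau^2}y_1-\frac{2p}\tau y_2.
\]
This cooperative system has the supersolution $(p\tau^{p+1},(p+1)^2\tau^p)$. Hence $y_1=O(\tau^{p+1})$ and $y_2=O(\tau^p)$. Switching the control off shortly before $T$ proves (ANC) at every horizon, and (AC) follows from Theorem \ref{th-class}. If $\alpha^2<1/2$, we can take $p>1$. The control is then square integrable, and (ENC) holds.

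Now let $\alpha^2\ge1/2$, and suppose that a square integrable control gives $Y(T)=0$. Then
\[
y_2(t)+\E\int_t^Tu_1^2\,dr=\E\Big(\int_t^Tu_2\,dr\Big)^2=o(\tau),\qquad y_1(t)\le\tau\,\E\int_t^Tu_1^2\,dr=o(\tau^2).
\]
So the nonnegative function $\phi=y_1/\tau^2+y_2/(2\tau)$ tends to $0$ as $t\to T$. On the other hand,
\[
\dot\phi=\E\Big[\frac1{2\tau}\Big(u_1+\frac{2Y_1}\tau\Big)^2+\frac12\Big(u_2+\frac{Y_2}\tau\Big)^2+\Big(\alpha^2-\frac12\Big)u_2^2\Big]\ge0.
\]
Thus $\phi\equiv0$ and $Y(0)=0$. This proves the claim.

Any condition built from finitely many ranks of matrices depending polynomially on the coefficients holds for a finite or a cofinite set of $\alpha$. Therefore no such condition characterizes (ENC).
\end{example}

The second example shows that ``for every $T>0$'' in Theorem \ref{th-class}(i) cannot be replaced by ``for some $T>0$''.

\begin{example}\label{ex2}
Let $dX_1=(X_2+u)\,dt+u\,dW$, $dX_2=-u\,dW$ and $MX=X_1$. The process $Y=X_1+\tau X_2$ satisfies $Y(T)=MX(T)$ and
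\[
dY=u\,dt+(1-\tau)u\,dW.
\]
Let $T\le1$. On every interval $[t_0,T]$ with $t_0>0$, this is a linear backward equation for $(Y,(1-\tau)u)$ with bounded coefficients. Hence $Y(T)=0$ forces $Y=0$ on $(0,T]$, so $x_1+Tx_2=0$ and (ENC) fails. If $T>1$, take $u=-Y/(\tau-1)$ while $\tau>1$, and $u=0$ afterwards. Then
\[
Y(t)=Y(0)\,\frac{\tau-1}{T-1}\,e^{W(t)-t/2}\qquad\text{for }\tau\ge1.
\]
The control is square integrable and $Y(T)=0$. Thus (ENC) holds exactly for $T>1$.
\end{example}

\end{document}
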